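\documentclass[onecolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{mathpazo}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[style=definition,name=Theorem]{theorem}
\declaretheorem[style=definition,name=Lemma,numberlike=theorem]{lemma}
\declaretheorem[style=definition,name=Definition,numberlike=theorem]{definition}
\declaretheorem[style=definition,name=Proposition,numberlike=theorem]{proposition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rise}[2]{#1^{\overline{#2}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\textbf{Summing over cuts gives a short proof \\ that testing bipartite productness is hard}}
\author{Claude}
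\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jones and Montanaro that $\Omega(n/\log n)$ copies of an $n$-party pure state are needed to decide whether it factorises across some cut or is $\epsilon$-far from all states that do. The idea is to sum over the cuts before taking any norm. The sum factorises over the parties, which leaves a two-line estimate on a single party. The only property of random states that we use is the formula for their moments. The argument covers every local dimension, and extends the range of the theorem from $\epsilon\le\frac12$ to every fixed $\epsilon<1/\sqrt2$.
\end{abstract}

\tableofcontents

\section{Introduction}

Many uses of entanglement require it to be shared among all the parts of a system at once \cite{HHHH09}. A device meant to prepare such a state may fail by producing two independent blocks, and there are exponentially many places where the split could lie. It is therefore natural to ask how many copies of the state it takes to detect this failure.

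Property testing makes the question precise (see \cite{MdW16} for a survey). A state is \textit{$\epsilon$-far} from a property if its trace distance from every state with that property is at least $\epsilon$. An \textit{$\epsilon$-tester} performs an arbitrary joint measurement on $k$ copies of an unknown pure state. Its acceptance probability must be at least $\frac23$ on states with the property, and at most $\frac13$ on states that are $\epsilon$-far from it. Our concern is the following property.

\begin{definition}
A \textit{cut} of $n$ parties is a subset $S\subseteq[n]$ other than $\emptyset$ and $[n]$. A pure state $\ket\psi\in(\C^d)^{\otimes n}$ is \textit{bipartite product} (BP) if, for some cut $S$, it is the tensor product of a state of the parties in $S$ and a state of the remaining parties.
\end{definition}

In \cite{HM13}, Harrow and Montanaro showed that being product across \textit{every} cut can be tested with $O(1/\epsilon^2)$ copies, however large $n$ is. For the BP property, a tester using $O(n/\epsilon^2)$ copies was given in \cite{HLM17}, and in \cite{BGW24} the same number of copies is used to locate the cut in polynomial time. Jones and Montanaro \cite{JM24} proved that this dependence on $n$ is nearly optimal: $\Omega(n/\log n)$ copies are necessary whenever $0<\epsilon\le\frac12$.

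The later lower bounds that we know of address different questions. They restrict the allowed measurements \cite{BCS25,AB26}, or they concern the more general task of identifying a hidden abelian symmetry of a state \cite{LCEB26}. We are not aware of a second proof of the Jones--Montanaro theorem. In this work we give a much shorter one, of the following slightly stronger statement.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $0<\epsilon<1/\sqrt2$. There is an $n_0$ such that, for all $n\ge n_0$ and $d\ge2$, every $\epsilon$-tester for bipartite productness of states in $(\C^d)^{\otimes n}$ uses more than $n/(10\log n)$ copies. A single $n_0$ works for all $\epsilon\le\frac12$.
\end{restatable}

The threshold $1/\sqrt2$ cannot be raised for qubits. Across a cut consisting of one qubit every state has a Schmidt coefficient of at least $1/\sqrt2$, and so lies within distance $1/\sqrt2$ of a BP state.

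We keep the two ensembles of \cite{JM24}: a Haar random state, and a product of two Haar random states across a random cut. What changes is the analysis, which has three steps:
\begin{enumerate}[(i)]
\item A measurement on few copies that accepts each BP state with probability at least $\frac23$ accepts a Haar random state with probability at least $\frac23-o(1)$ (Lemma~\ref{lem:accept}).
\item A Haar random state is $\epsilon$-far from BP with probability $1-o(1)$ (Lemma~\ref{lem:far}).
\item By (ii), a tester accepts a Haar random state with probability at most $\frac13+o(1)$, so by (i) it cannot use few copies.
\end{enumerate}

The main saving is in step (i). In \cite{JM24} the two ensembles are compared in the Hilbert--Schmidt norm. This leads to an average over two cuts and four permutations, which is bounded through changes of variables and a case analysis of cycle numbers. We instead apply the distributive law
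\begin{equation}\label{eq:sum}
\sum_{S\subseteq[n]}A^{\otimes S}\otimes B^{\otimes S^c}=(A+B)^{\otimes n}
\end{equation}
directly to the mixture over cuts, with $A$ and $B$ permutations of the copies. The terms with $A=B$ add up to the Haar ensemble. Each other term is an $n$th tensor power, so its trace norm can be estimated on one party. The special case of \eqref{eq:sum} in which $A$ is the identity and $B$ is the swap is familiar from the product test \cite{HM13}. The one-party estimate uses the usual count of strings fixed by a permutation, as in \cite{Har23,JM24}.

For step (ii), \cite{JM24} imports a tail bound on the eigenvalues of random reduced states (see \cite{HLW06}). We use the moment method of Harrow \cite[Section~3]{Har13}, which needs only the formula already used in step (i), and we give the calculation in full.

\subsection{Mathematical Preliminaries}

Throughout, $n,d\ge2$, $N:=d^n$, $[n]:=\{1,\dots,n\}$, $S^c:=[n]\setminus S$, and logarithms are to base $2$. We write $\psi$ for the projector onto a unit vector $\ket\psi$, and $\rise{a}{k}:=a(a+1)\cdots(a+k-1)$. The trace distance between pure states $\psi$ and $\phi$ is $\sqrt{1-\Tr(\psi\phi)}$. For $r\times r$ matrices $X$ and $0\le M\le I$, the trace norm satisfies
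\begin{equation}\label{eq:norms}
|\Tr(MX)|\le\norm{X}_1,\qquad \norm{X^{\otimes n}}_1=\norm{X}_1^n,\qquad \norm{X}_1^2\le r\Tr(X^\dagger X).
\end{equation}

A tester on $k$ copies is described by an operator $0\le M\le I$, and accepts $\psi$ with probability $\Tr(M\psi^{\otimes k})$. We group the $nk$ qudits by party, so that each party holds $(\C^d)^{\otimes k}$. For $\alpha$ in the symmetric group $\mathcal S_k$, let $U_\alpha$ be the $d^k\times d^k$ matrix that permutes the $k$ qudits of \textit{one} party according to $\alpha$. The notation $A^{\otimes S}$ means one factor of $A$ for each party in $S$. Thus $U_\alpha^{\otimes S}$ permutes the $k$ copies of the subsystem $S$, and
\[
\Pi_S^k:=\frac1{k!}\sum_{\alpha\in\mathcal S_k}U_\alpha^{\otimes S}
\]
is the orthogonal projector onto their symmetric subspace. This subspace contains every vector $\ket\theta^{\otimes k}$.

If $\theta_S$ is a Haar random state of the parties in $S$, and $a=d^{|S|}$, then the standard moment formula \cite[Proposition~6]{Har13} reads
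\begin{equation}\label{eq:haar}
\rise{a}{k}\;\E\big[\theta_S^{\otimes k}\big]=\sum_{\alpha\in\mathcal S_k}U_\alpha^{\otimes S}=k!\,\Pi_S^k .
\end{equation}
In particular $\Tr\Pi_S^k=\rise{a}{k}/k!$. The formula also holds for $S=\emptyset$, where each side is the scalar $k!$.

\section{Results}

The theorem rests on two lemmas. In both, $\psi$ is a Haar random state in $(\C^d)^{\otimes n}$.

\begin{restatable}{lemma}{acceptlem}\label{lem:accept}
Suppose that $0\le M\le I$ satisfies $\Tr(M\phi^{\otimes k})\ge\frac23$ for every BP state $\phi$. Then $p:=\E\Tr(M\psi^{\otimes k})$ satisfies
\[
\Big(1+\frac kN\Big)^k p\;\ge\;\frac23\big(1-2^{1-n}\big)-(k!)^2\Big(\frac34\Big)^{n/2}.
\]
\end{restatable}

\begin{restatable}{lemma}{farlem}\label{lem:far}
For fixed $0<\epsilon<1/\sqrt2$, the probability that $\psi$ is not $\epsilon$-far from BP tends to $0$ as $n\to\infty$, uniformly in $d$.
\end{restatable}

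\subsection{Proof of Main Result}

\mainthm*

\begin{proof}
Let $M$ be an $\epsilon$-tester on $k\le n/(10\log n)$ copies, and let $p$ be the probability that it accepts a Haar random state. Lemma~\ref{lem:far} gives $p\le\frac13+o(1)$. On the other hand, $k\le n$ and $(k!)^2\le n^{2k}\le2^{n/5}$, so
\[
\Big(1+\frac kN\Big)^k\le e^{n^2/2^n}=1+o(1),
\qquad
(k!)^2\Big(\frac34\Big)^{n/2}\le\Big(\frac{243}{256}\Big)^{n/10}=o(1).
\]
Lemma~\ref{lem:accept} therefore gives $p\ge\frac23-o(1)$. The error terms are uniform in $d$ and $k$, so the two bounds conflict for all $n$ beyond some $n_0(\epsilon)$. If $\epsilon\le\frac12$, then an $\epsilon$-tester is also a $\frac12$-tester, and we may use $n_0(\frac12)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:accept}}

\acceptlem*

\begin{proof}
By \eqref{eq:sum}, we can write one operator $T$ in two ways:
\begin{equation}\label{eq:key}
T:=\sum_{S\subseteq[n]}\Big(\sum_{\alpha\in\mathcal S_k}U_\alpha^{\otimes S}\Big)\otimes\Big(\sum_{\beta\in\mathcal S_k}U_\beta^{\otimes S^c}\Big)
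=\sum_{\alpha,\beta\in\mathcal S_k}(U_\alpha+U_\beta)^{\otimes n}.
\end{equation}

Consider the first sum. By \eqref{eq:haar}, the term indexed by $S$ is $\rise{a}{k}\,\rise{b}{k}\,\E[(\theta_S\otimes\theta_{S^c})^{\otimes k}]$, where $\theta_S$ and $\theta_{S^c}$ are independent, $a=d^{|S|}$ and $b=N/a$. Every such term is positive semidefinite, and $\rise{a}{k}\,\rise{b}{k}\ge N^k$. For each of the $2^n-2$ cuts the state $\theta_S\otimes\theta_{S^c}$ is BP, so
\begin{equation}\label{eq:lower}
\Tr(MT)\ge\tfrac23\,(2^n-2)\,N^k .
\end{equation}

Now consider the second sum. By \eqref{eq:haar}, the terms with $\alpha=\beta$ add up to $2^n\rise{N}{k}\,\E[\psi^{\otimes k}]$. If $\alpha\ne\beta$, then $\Tr(U_\alpha^\dagger U_\beta)$ counts the strings in $[d]^k$ fixed by $\alpha^{-1}\beta$. This permutation sends some position $i$ to a position $j\ne i$, and a fixed string has the same symbol at both, so the count is at most $d^{k-1}$. By \eqref{eq:norms},
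\[
\norm{U_\alpha+U_\beta}_1^2\le d^k\big(2d^k+2d^{k-1}\big)\le3d^{2k},
\qquad\text{and hence}\qquad
\big|\Tr\big(M(U_\alpha+U_\beta)^{\otimes n}\big)\big|\le3^{n/2}N^k .
\]
It follows that
\begin{equation}\label{eq:upper}
\Tr(MT)\le2^n(N+k)^k\,p+(k!)^2\,3^{n/2}N^k .
\end{equation}
Combining \eqref{eq:lower} with \eqref{eq:upper} and dividing by $2^nN^k$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:far}}

\farlem*

\begin{proof}
Put $m=n^2$. Fix a cut $S$, whose sides have dimensions $a,b\ge2$ with $ab=N$. Let $w_S$ be the maximum of $\Tr(\phi\psi)$ over pure states $\phi$ that are product across $S$. For any such $\phi$, the vector $\ket\phi^{\otimes m}$ lies in the range of the projector $P=\Pi_S^m\otimes\Pi_{S^c}^m$. Thus $w_S^m\le\Tr(P\psi^{\otimes m})$. By \eqref{eq:haar} we have $\E[\psi^{\otimes m}]\le(m!/\rise{N}{m})\,I$, and so
\[
\E[w_S^m]\le\frac{m!\,\Tr P}{\rise{N}{m}}
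=\prod_{j=0}^{m-1}\frac{(a+j)(b+j)}{(1+j)(N+j)}
\le\prod_{j=0}^{m-1}\frac{(2+j)(N/2+j)}{(1+j)(N+j)}
\le(m+1)\Big(\frac12+\frac mN\Big)^m .
\]
The middle inequality holds because the $j$th numerator increases by $j(a-2)(b-2)/2\ge0$.

If $\psi$ is not $\epsilon$-far from BP, then $w_S>1-\epsilon^2$ for some cut $S$. By Markov's inequality and a union bound, this has probability at most
\[
2^n\,(n^2+1)\left(\frac{\frac12+n^22^{-n}}{1-\epsilon^2}\right)^{n^2}.
\]
The fraction converges to $1/(2-2\epsilon^2)<1$. Hence the bound, which does not involve $d$, tends to $0$.
\end{proof}

\section{Concluding Remarks}

We have derived the Jones--Montanaro lower bound from the identity \eqref{eq:key} and the moments of a Haar random state. The proof also shows where the rate $n/\log n$ comes from. Every party suppresses a mismatched pair of permutations by a constant factor, and there are at most $(k!)^2$ pairs, so the mismatched pairs are negligible until $k\log k$ is of order $n$.

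It is asked in \cite{JM24} whether the logarithm can be removed. We do not settle this for general testers. For testers that never reject a BP state, however, one can apply \eqref{eq:sum} to $2^k$ basis vectors in place of $k!$ permutations, and the logarithm disappears. This gives the following result, which is independent of Theorem~\ref{thm:main} and is proved in Appendix~\ref{app:onesided}.

\begin{restatable}{proposition}{onesided}\label{prop:onesided}
For $0<\epsilon\le1/\sqrt2$, an $\epsilon$-tester that accepts every BP state in $(\C^d)^{\otimes n}$ with probability $1$ uses at least $n/3-1$ copies.
\end{restatable}

The joint dependence on $n$ and $\epsilon$ is also left undetermined. Haar random states are typically at constant distance from BP, so a bound that grows as $\epsilon\to0$ would need a different ensemble.

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{HHHH09}

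\bibitem[AB26]{AB26}
O.~Akresh and J.~Beckey.
Tight bounds for purity and product testing from partial transposition.
arXiv:2608.27217, 2026.

\bibitem[BCS$^+$25]{BCS25}
J.~Beckey, L.~Coffman, A.~Shlosberg, L.~Schatzki, and F.~Leditzky.
Product testing with single-copy measurements.
arXiv:2510.07820, 2025.

\bibitem[BGW24]{BGW24}
A.~Bouland, T.~Giurgic\u{a}-Tiron, and J.~Wright.
The state hidden subgroup problem and an efficient algorithm for locating unentanglement.
arXiv:2410.12706, 2024.

\bibitem[Har13]{Har13}
A.~W. Harrow.
The church of the symmetric subspace.
arXiv:1308.6595, 2013.

\bibitem[Har23]{Har23}
A.~W. Harrow.
Approximate orthogonality of permutation operators, with application to quantum information.
arXiv:2309.00715, 2023.

\bibitem[HHHH09]{HHHH09}
R.~Horodecki, P.~Horodecki, M.~Horodecki, and K.~Horodecki.
Quantum entanglement.
\textit{Reviews of Modern Physics}, 81:865, 2009.

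\bibitem[HLM17]{HLM17}
A.~W. Harrow, C.~Y.-Y. Lin, and A.~Montanaro.
Sequential measurements, disturbance and property testing.
In \textit{Proceedings of the 28th ACM--SIAM Symposium on Discrete Algorithms}, 2017.

\bibitem[HLW06]{HLW06}
P.~Hayden, D.~W. Leung, and A.~Winter.
Aspects of generic entanglement.
\textit{Communications in Mathematical Physics}, 265:95, 2006.

\bibitem[HM13]{HM13}
A.~W. Harrow and A.~Montanaro.
Testing product states, quantum Merlin--Arthur games and tensor optimization.
\textit{Journal of the ACM}, 60(1), 2013. arXiv:1001.0017.

\bibitem[JM24]{JM24}
B.~D.~M. Jones and A.~Montanaro.
Testing multipartite productness is easier than testing bipartite productness.
arXiv:2406.16827, 2024.

\bibitem[LCEB26]{LCEB26}
Y.~Liu, J.~Carrasco, J.~Eisert, and A.~Bellante.
The power of oracle access: Optimal sample and query complexity of the abelian state hidden subgroup problem.
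arXiv:2609.35656, 2026.

\bibitem[MdW16]{MdW16}
A.~Montanaro and R.~de~Wolf.
A survey of quantum property testing.
\textit{Theory of Computing, Graduate Surveys}, 7, 2016.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:onesided}}\label{app:onesided}

\onesided*

\begin{proof}
Let $M$ be such a tester on $k$ copies. We may assume that $k\le n-2$, since otherwise the bound holds already. Define the unnormalised GHZ vectors $g_S=\ket0^{\otimes S}+\ket1^{\otimes S}$, so that $g_\emptyset=2$, and put $g=g_{[n]}$. Grouping qudits by party gives $g_S^{\otimes k}=\sum_{x\in\{0,1\}^k}\ket x^{\otimes S}$. By \eqref{eq:sum}, applied to vectors,
\[
\sum_{S\subseteq[n]}(g_S\otimes g_{S^c})^{\otimes k}
=\sum_{x,y\in\{0,1\}^k}(\ket x+\ket y)^{\otimes n}
=2^ng^{\otimes k}+v,
\]
where $v$ collects the terms with $x\neq y$ and so has $\norm v\le4^k2^{n/2}$.

Apply $R=(I-M)^{1/2}$ to both sides. Since BP states are always accepted, $R$ annihilates every term on the left except those with $S=\emptyset$ and $S=[n]$, each of which equals $2^kg^{\otimes k}$. Therefore
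\[
(2^n-2^{k+1})\,\norm{Rg^{\otimes k}}=\norm{Rv}\le4^k2^{n/2}.
\]
Across every cut, the state $g/\sqrt2$ has two Schmidt coefficients equal to $1/\sqrt2$, so it is $1/\sqrt2$-far from BP. It is thus rejected with probability at least $\frac23$, which means that $\norm{Rg^{\otimes k}}^2\ge\frac23\cdot2^k$. Squaring the last display and using $2^n-2^{k+1}\ge2^{n-1}$ gives $8^k\ge2^n/6$, and hence $k\ge n/3-1$.
\end{proof}

\end{document}
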